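# Risk sensitive adaptive control of partially observed Markov processes with bounded positive transition densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controlled Markov process with a bounded running cost is observed through an arbitrary measurable sensor. Its initial law is unknown, and its transition density depends continuously on an unknown parameter from a compact set. The density is assumed to be bounded above by a constant and below by a positive product $\varphi(x)\varphi(y)$. For every positive risk factor, the limit as $T\to\infty$ is found of the minimax excess of the long run risk sensitive cost, conditioned on the observations up to a nonrandom time $T$. The limit is zero if the cost is observed or the parameter is identifiable. This extends the almost optimality theorem of Duncan, Pasik-Duncan and Stettner to hidden states, using only the first of their assumptions, and gives a necessary and sufficient condition for its conclusion to hold uniformly in the initial law.

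## 1. INTRODUCTION

Let $(X_n)$ be a controlled Markov process with standard Borel state and control spaces $E$ and $U$. Under the control $v$ its transition measure is $p(x,y,\alpha,v)\eta(dy)$, where $\eta$ is a probability measure, $p$ is Borel, and $\alpha$ is an unknown element of a compact metric space $A$.

At time $n$ the controller sees $Y_n=g_1(X_n)$, selects $v_n\in U$, and then sees $Z_n=g_2(X_n,v_n)$. Here $g_1,g_2$ are arbitrary Borel maps into standard Borel spaces. Put $H_n=(Y_0,Z_0,\dots,Y_{n-1},Z_{n-1})$. A *strategy* $\pi$ is a sequence of Borel maps giving $v_n=\pi_n(H_n,Y_n)$. Probability and expectation for the initial law $\nu$ are denoted by $P_\nu^{\alpha,\pi}$ and $E_\nu^{\alpha,\pi}$.

For a bounded Borel function $c:E\times U\to\mathbb R$ and a risk factor $\gamma>0$, let
$$
S_n=\sum_{i=0}^{n-1}\gamma c(X_i,v_i),\qquad M_n^\alpha(\nu,\pi)=E_\nu^{\alpha,\pi}e^{S_n},\qquad J^\alpha(\nu,\pi)=\limsup_{n\to\infty}\frac1n\log M_n^\alpha(\nu,\pi).
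$$
Under the assumptions of Section 2, $\lambda_\alpha=\inf_\pi J^\alpha(\nu,\pi)$ turns out to be independent of $\nu$. The cost that remains after a learning period of length $T$ is
$$
J_T^\alpha(\nu,\pi)=\limsup_{n\to\infty}E_\nu^{\alpha,\pi}\Big[\frac1n\log E_\nu^{\alpha,\pi}\big[e^{S_n}\mid H_T,Y_T\big]\Big].\tag{1}
$$
The question studied here is the following.

*For which $\varepsilon>0$ are there a nonrandom time $T$ and a strategy $\pi$ such that*
$$
J_T^\alpha(\nu,\pi)\le\lambda_\alpha+\varepsilon\quad\text{for all }\alpha\in A\text{ and all initial laws }\nu\,?\tag{2}
$$

Duncan, Pasik-Duncan and Stettner [6, Theorems 5 and 6] introduced this criterion for a completely observed process with a given initial state, and showed that every $\varepsilon>0$ can be attained. They assume that $p$ is continuous, bounded and positive (their (A1)). They also require either a uniform bound on ratios of transition densities (A2), or a condition that limits the size of $\gamma$ together with a tightness condition ((A3), (A4)).

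Here the state is hidden, $\gamma>0$ is arbitrary, and only a weakened form of (A1) is assumed. The main result is that the infimum of the attainable $\varepsilon$ equals the number $\Delta$ defined in (14). Roughly, $\Delta$ is the loss that cannot be avoided when one periodic rule must serve a whole class of observationally equivalent parameters. It vanishes when the cost is observed, even if nothing else is, so the existence statement of [6] is a special case. In contrast to [6], the control used after time $T$ is periodic and depends on recent observations, rather than being a stationary feedback. No rate for $T$ is claimed.

For a known model, partially observed long run risk sensitive control has been studied in [1], [5] and [7] by means of an information state (see [8]), on finite state spaces or under mixing conditions. Adaptive control of a hidden chain with observed costs was treated for the average cost in [4]. Episodic risk sensitive learning, with the states revealed in hindsight, is the subject of [11]. Finite memory and block strategies for average payoffs appear in [2] and [3]. The plan of selecting from a finite family of controls at a nonrandom time is taken from [6]. The reference measure method [8] and regeneration by minorization [10] are classical.

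The new tool is a restart construction (Proposition 1), which takes the place of filter stability. The laws of the process from different initial states need not be comparable, and even events of exponentially small probability can change a risk sensitive cost. The construction detects from the observations that a strategy has been started from an unsuitable state, and starts it again. It works simultaneously for all equivalent parameters.

Section 2 contains this construction and the results for a known parameter. An adaptive procedure attaining $\Delta+\varepsilon$ is given in Section 3. Section 4 shows that $\Delta$ cannot be lowered and treats observation of the cost.

## 2. PARTIALLY OBSERVED RISK SENSITIVE CONTROL PROBLEMS DEPENDING ON A PARAMETER

After adding a constant to $c$, assume that $0\le\gamma c\le r$. The following assumptions are in force throughout.

**(C1)** There are $K<\infty$ and a Borel function $\varphi:E\to(0,1]$ such that, for all $x,y,\alpha,v$,
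$$\varphi(x)\varphi(y)\le p(x,y,\alpha,v)\le K.$$

**(C2)** For each $\alpha\in A$, $d(\alpha,\beta)\to0$ as $\beta\to\alpha$, where
$$
d(\alpha,\beta)=\sup_u\iint|p(x,y,\alpha,u(x))-p(x,y,\beta,u(x))|\,\eta(dx)\eta(dy)
$$
and the supremum is over Borel maps $u:E\to U$.

**Remark 1.** Let $E$ be $\sigma$-compact and $U$ compact. Then (A1) of [6] implies both assumptions. Indeed, (C2) follows by bounded convergence. For (C1), take compact sets $E_j\uparrow E$, and on $E_j\setminus E_{j-1}$ let $\varphi$ equal the minimum of $\min(p,1)$ over $E_j\times E_j\times A\times U$.

An example is $X_{n+1}=f(X_n,\alpha,v_n)+G(X_n)\xi_n$ in $\mathbb R^d$, with $f,G,G^{-1}$ bounded and continuous, $\xi_n$ independent standard Gaussian vectors, and $\eta$ a sufficiently wide Gaussian law. Sensors with independent noise of a known law are included by appending the noise to the state.

Some consequences of the assumptions are used repeatedly. For $n\ge1$, the law of $X_n$ given $X_0,\dots,X_{n-1}$ has a positive density bounded by $K$, and $K\ge1$. Choose $\kappa_0>0$ with $K\eta(\varphi<\kappa_0)\le1/2$, and put
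$$\bar\varphi=\int\varphi\,d\eta,\qquad \nu^\circ=\varphi\eta/\bar\varphi,\qquad a=\kappa_0\bar\varphi/2.$$
Then
$$
\bar\varphi\int p(x,y,\alpha,v)\varphi(y)\,\eta(dy)\ge a\quad\text{for all }x,\alpha,v.\tag{3}
$$
If $\nu\le K'\eta$ with $K'\ge K$, then changing the transition densities one at a time gives
$$
\|P_\nu^{\alpha,\pi}-P_\nu^{\beta,\pi}\|_{\rm var}\le nK'd(\alpha,\beta)\quad\text{on }\sigma(X_0,\dots,X_n).\tag{4}
$$

Fix $v_*\in U$, and let $P_\alpha$ be the transition kernel for the constant control $v_*$. By (3), $P_\alpha^2(x,\cdot)\ge a\nu^\circ$. Doeblin's theorem [10, Chapter 16] gives a unique invariant law $\nu_\alpha$, and
$$
|P_\alpha^n(x,B)-\nu_\alpha(B)|\le(1-a)^{\lfloor n/2\rfloor}\quad\text{for all }x\text{ and Borel }B.\tag{5}
$$
Clearly $\nu_\alpha\le K\eta$. By (4) and (5), the map $\alpha\mapsto\nu_\alpha$ is continuous in variation, being the uniform limit of $\alpha\mapsto\eta P_\alpha^n$. Hence every function
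$$
\alpha\mapsto P_{\nu_\alpha}^{\alpha,\pi}(H_n\in D),\qquad \pi\text{ a strategy},\ n\ge1,\ D\text{ Borel},\tag{6}
$$
is continuous. Call $\alpha$ and $\beta$ *equivalent*, written $\alpha\sim\beta$, if all the functions (6) agree at $\alpha$ and $\beta$. This relation is closed in $A\times A$, so its classes are compact.

If $h$ is a value of $H_t$, then $\pi^h$ denotes the continuation of $\pi$ after the history $h$. A *rule* $b=(N,\pi)$ of period $N$ is the strategy that uses $\pi$ for $N$ steps, discards all observations, uses $\pi$ for another $N$ steps, and so on. Put
$$
\Lambda_b(\alpha)=N^{-1}\log\big(KM_N^\alpha(\eta,\pi)\big).
$$
This function is continuous by (4). If $b''$ is the rule of period $N+N'$ that consists of a block of $b$ followed by a block of $b'=(N',\pi')$, the bound $p\le K$ gives
$$
(N+N')\Lambda_{b''}\le N\Lambda_b+N'\Lambda_{b'}.\tag{7}
$$

**LEMMA 1.** *For a rule $b$ of period $N$, the cost $J_b(\alpha):=J^\alpha(\nu,b)$ does not depend on $\nu$, and*
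$$
J_b(\alpha)=\limsup_n\frac1n\log\sup_xM_n^\alpha(\delta_x,b)=\lim_k\Lambda_{(kN,b)}(\alpha)=\inf_k\Lambda_{(kN,b)}(\alpha).
$$
*In particular, $J_b$ is upper semicontinuous.*

*Proof.* For $G\ge0$ let $\Pi G(x)=E_{\delta_x}^{\alpha,b}[e^{S_N}G(X_N)]$, so that $\Pi G\le Ke^{rN}\int G\,d\eta$. Take $z>NJ^\alpha(\nu,b)\ge0$ and put $\psi=\sum_{k\ge0}e^{-zk}\Pi^k1$. Then $\int\psi\,d\nu<\infty$. Since $\psi\ge e^{-z}\Pi\psi$ and $X_N$ has a positive density, $\psi$ is finite $\eta$-a.e.

Choose $q$ with $Ke^{rN}\eta(\psi>q)\le1/2$. The partial sums $\psi_n$ of $\psi$ are bounded and satisfy
$$
\psi_n\le1+\Pi\psi_n\le1+Ke^{rN}q+\tfrac12\sup\psi_n .
$$
Thus $\psi$ is bounded, and $\sup_xM_{kN}^\alpha(\delta_x,b)=O(e^{zk})$. As $M_n$ is nondecreasing in $n$, the first equality follows for every $\nu$. The other two follow by taking $\nu=\eta$ and using the subadditivity (7). ∎

The next lemma compares the process started from $\eta$ with the process started from another law. Let $\mathbb P=\eta^{\otimes\mathbb N}$, with expectation $\mathbb E$. Once $\pi$ is fixed, the controls and observations are functions of the path $(X_n)$. For $\alpha\in A$ and a probability measure $\nu=f\eta$, put $L_t=\prod_{i=1}^tp(X_{i-1},X_i,\alpha,v_{i-1})$, and for $t\ge1$ let
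$$
\ell_t=\mathbb E[f(X_0)L_{t-1}\mid H_t],\qquad w_t=\mathbb E[f(X_0)L_{t-1}\varphi(X_{t-1})\mid H_t].
$$
These are taken to be Borel functions of $H_t$ with $0\le w_t\le\ell_t$. Thus $\ell_t$ is the likelihood of $H_t$ under $P_\nu^{\alpha,\pi}$.

Given $\rho\in(0,1)$, fix $\kappa\in(0,1]$ such that the set $W=\{\varphi\ge\kappa\}$ satisfies $K\eta(E\setminus W)\le\rho$. For $u>0$,
$$
P_\nu^{\alpha,\pi}(w_t<u,\ X_{t-1}\in W)\le\kappa^{-1}\mathbb E[w_t;\,w_t<u]\le u/\kappa.\tag{8}
$$

**LEMMA 2.** *Let $I\subset\{1,\dots,n\}$ and $u,k>0$. Let $B$ be the event that $w_t\ge u$ for at least $k$ indices $t\in I$. If $F\ge0$ is a bounded Borel function of $(H_n,X_n,X_{n+1},\dots)$, then*
$$
E_\eta^{\alpha,\pi}[F;B]\le\rho^k\sup F+\frac{nK^n}{\kappa u}\,E_\nu^{\alpha,\pi}F.
$$

*Proof.* Since $w_t$ is a function of $X_0,\dots,X_{t-1}$, the product
$$
\prod_{t\in I}\big(1_{\{w_t<u\}}+\rho^{-1}1_{\{w_t\ge u,\ X_t\notin W\}}\big)
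$$
has expectation at most 1. Hence, outside a set of $P_\eta^{\alpha,\pi}$-probability at most $\rho^k$, the event $B$ implies that $w_t\ge u$ and $X_t\in W$ for some $t\in I$.

For $t\le n$, $F$ is also a function of $(H_t,X_t,X_{t+1},\dots)$. Its conditional expectation given $X_0,\dots,X_t$ therefore has the form $G(H_t,X_t)$, with the same $G$ for both initial laws. Put $\bar G(h)=\int_WG(h,y)\eta(dy)$. The two bounds in (C1) give
$$
E_\eta^{\alpha,\pi}[F;\,w_t\ge u,\,X_t\in W]\le K^tu^{-1}\mathbb E[w_t\bar G(H_t)],\qquad E_\nu^{\alpha,\pi}F\ge\kappa\,\mathbb E[w_t\bar G(H_t)].
$$
Summation over $t\in I$ completes the proof. ∎

The following union bound is also needed. If each of $n$ events has conditional probability at most $q\le1$ given the preceding ones, then at least $k$ of them occur with probability at most $2^nq^k$.

**PROPOSITION 1.** *For $\varepsilon,\chi>0$ there is $N_0$, depending only on $\varepsilon,\chi,r,K,\eta,\varphi$, with the following property. Let $N\ge N_0$, let $\beta\in A$, let $\pi$ be a strategy, and let $\nu=f\eta$ be a probability measure with $f\ge\chi\varphi$. Then there is a rule $b$ of period $N$ such that*
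$$
J_b(\alpha)\le N^{-1}\log M_N^\alpha(\nu',\pi)+\varepsilon
$$
*for every $\alpha\sim\beta$ and every probability measure $\nu'\ll\eta$ for which $H_N$ has the same law under $P_{\nu'}^{\alpha,\pi}$ as under $P_\nu^{\beta,\pi}$.*

*Proof.* Put
$$
\tau=\min\Big\{\frac12,\frac{\varepsilon}{2r+5}\Big\},\qquad\omega=\frac{r+1}{\tau^2},\qquad\theta=4\omega+\log(2K^2).
$$
Choose $\rho>0$ so that $(32K^4e^{2\theta}\rho)^{\tau/(16\theta)}\le e^{-(r+1)/\tau}$, and take $\kappa$ and $W$ as above. In particular, $\rho\le e^{-8\omega}/32$. For large $N$ there is an integer $l\ge2$ such that $m=2^{l+1}$ satisfies $\tau N/(2\theta)<m\le\tau N/\theta$. Then
$$
(32K^4e^{2\theta}\rho)^{m/8}\le\delta_N:=e^{-(r+1)N/\tau}.\tag{9}
$$
Each requirement below that $N$ be large involves only the quantities listed in the statement.

*Step 1: the restart tests.* Let $w_t$ and $\ell_t$ correspond to $(\beta,\nu,\pi)$. For a number $s\in(0,1)$, to be chosen shortly, and for $j\ge0$, put
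$$I_j=\{2^j,\dots,2^{j+1}-1\},\qquad u_j=se^{-\theta2^j}.$$
Let $B_j$ be the event that $w_t\ge u_j$ for at least half of the indices $t\in I_j$. Write
$$q_0=P_\eta^{\beta,\pi}(B_0^c),\qquad q_{j+1}=P_\eta^{\beta,\pi}(B_j\setminus B_{j+1}).$$

Let $F_j$ be the event that $w_t<u_{j+1}$ and $X_{t-1}\in W$ for some $t\in I_{j+1}$. On $B_{j+1}^c\setminus F_j$, at least $2^j$ of the states $X_{t-1}$, $t\in I_{j+1}$, lie outside $W$. This has probability at most $(4\rho)^{2^j}$. By (8), $P_\nu^{\beta,\pi}(F_j)\le2^{j+1}u_{j+1}/\kappa$. Lemma 2, with $n=2^{j+1}-1$ and $F=1_{F_j}$, now gives
$$
q_{j+1}\le(4\rho)^{2^j}+\rho^{2^{j-1}}+4^{j+1}\kappa^{-2}(K^2e^{-\theta})^{2^j}.
$$
Each of $4\rho$, $\rho^{1/2}$ and $K^2e^{-\theta}$ is at most $e^{-4\omega}/2$. Therefore
$$
e^{\omega2^{j+2}}q_{j+1}\le(2+4^{j+1}\kappa^{-2})\,2^{-2^j}.
$$
The right side is summable and does not depend on $s$.

By (C1), $w_t\ge\mathbb E[\Phi_t\mid H_t]$, where $\Phi_t=\chi\prod_{i<t}\varphi(X_i)^2>0$. Thus $\mathbb E[\Phi_t;\,w_t<s]\le s$, and
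$$
P_\eta^{\beta,\pi}(w_t<s)\le K^t\big(\mathbb P(\Phi_t<\sqrt s)+\sqrt s\big).
$$
It follows that each $q_j$ tends to 0 as $s\to0$, uniformly in $\beta,\nu,\pi$. By dominated convergence, $s$ can be fixed, depending only on $\varepsilon,\chi,r,K,\eta,\varphi$, so that
$$
K\sum_{j\ge0}e^{\omega2^{j+1}}q_j\le\tfrac12.\tag{10}
$$

Define a strategy $\hat\pi$ as a succession of *attempts*. An attempt runs $\pi$ with its own clock and its own observations. If one of $B_0,\dots,B_l$ fails, and $B_j$ is the first to fail, the attempt is abandoned after $2^{j+1}$ steps and a new one begins. Otherwise it continues forever. The required rule is $b=(N,\hat\pi)$.

Let $\sigma$ be the starting time of the attempt that is never abandoned. Under $P_\eta^{\beta,\hat\pi}$, the initial state of each attempt has conditional law at most $K\eta$ given the earlier states. If $\sigma_i$ is the time of the $i$-th restart, (10) gives $E_\eta^{\beta,\hat\pi}[e^{\omega\sigma_i};\sigma_i<\infty]\le2^{-i}$. Hence $\sigma<\infty$ a.s., $E_\eta^{\beta,\hat\pi}e^{\omega\sigma}\le2$, and
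$$
P_\eta^{\beta,\hat\pi}(\sigma>\tau N)\le2\delta_N.\tag{11}
$$

*Step 2: passage from $\beta$ to $\alpha$.* Let $(\alpha,\nu')$ be as in the statement, and let $w'_t$ correspond to $(\alpha,\nu',\pi)$. For $t\le N$ the likelihood of this model is again $\ell_t$. By Bayes' formula,
$$
w'_t/\ell_t=E_{\nu'}^{\alpha,\pi}[\varphi(X_{t-1})\mid H_t].
$$
Thus $w'_t<\kappa\ell_t/2$ implies $P_{\nu'}^{\alpha,\pi}(X_{t-1}\notin W\mid H_t)>1/2$. For $t\ge2$ this has conditional probability at most $2\rho$ given $H_{t-1}$.

Let $D$ be the event that $w'_t<\kappa\ell_t/2$ for at least $m/8$ of the $m/2$ indices $t\in I_l$. As $D$ is determined by $H_N$,
$$
P_\nu^{\beta,\pi}(D)=P_{\nu'}^{\alpha,\pi}(D)\le2^{m/2}(2\rho)^{m/8}=(32\rho)^{m/8}.
$$
Lemma 2, applied on $I_{l-1}$, and (9) yield
$$
P_\eta^{\beta,\pi}(B_{l-1}\cap D)\le\rho^{m/8}+\frac{mK^{m/2}e^{\theta m/4}}{\kappa s}(32\rho)^{m/8}\le\Big(1+\frac N{\kappa s}\Big)\delta_N.
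$$

Let $B'$ be the event that $w'_t\ge\kappa u_l/2$ for at least $m/8$ indices $t\in I_l$. Since $\ell_t\ge w_t$, it contains $B_l\setminus D$. For the strategy $\hat\pi$, let $\Gamma$ be the event that $\sigma\le\tau N$ and that the observations of the attempt begun at $\sigma$ satisfy $B'$. Because $\tau N+m\le N$, this event is determined by $H_N$. From (11) and a sum over the at most $N$ values of $\sigma\le\tau N$, for large $N$,
$$
KP_\eta^{\beta,\hat\pi}(\Gamma^c)\le K\Big[2+NK\Big(1+\frac N{\kappa s}\Big)\Big]\delta_N\le e^{-rN/\tau}.\tag{12}
$$

*Step 3: the cost on $\Gamma$.* Put $M=M_N^\alpha(\nu',\pi)\ge1$. Apply Lemma 2 to $(\alpha,\nu',\pi)$, the event $B'$, $n=m$ and $F=e^{S_N-S_m}$. Since $r\le\theta$, $\log K\le\theta$ and $\theta m\le\tau N$,
$$
E_\eta^{\alpha,\pi}[e^{S_N};B']\le e^{rN}\rho^{m/8}+\frac{2mK^me^{rm+\theta m/2}}{\kappa^2s}M\le1+\frac{2N}{\kappa^2s}e^{3\tau N}M.
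$$
Summing again over the values of $\sigma$ gives, for large $N$,
$$
KE_\eta^{\alpha,\hat\pi}[e^{S_N};\Gamma]\le NK^2e^{r\tau N}E_\eta^{\alpha,\pi}[e^{S_N};B']\le e^{(r+4)\tau N}M.\tag{13}
$$

*Step 4: repetition of the blocks.* For $I\subset\{1,\dots,k\}$, let $\Gamma_I$ be the event that, among the first $k$ blocks of $b$, exactly those indexed by $I$ fail to satisfy $\Gamma$. Recall that $\nu_\alpha,\nu_\beta\le K\eta$. The event $\Gamma_I$ depends only on the observations, and $\alpha\sim\beta$. Successive conditioning and (12) therefore give
$$
P_{\nu_\alpha}^{\alpha,b}(\Gamma_I)=P_{\nu_\beta}^{\beta,b}(\Gamma_I)\le e^{-rN|I|/\tau}.
$$
If $|I|\ge\tau k$, it follows that $E_{\nu_\alpha}^{\alpha,b}[e^{S_{kN}};\Gamma_I]\le1$. If $|I|<\tau k$, successive conditioning and (13) bound this expectation by $e^{r\tau Nk}(e^{(r+4)\tau N}M)^k$. Hence
$$
M_{kN}^\alpha(\nu_\alpha,b)\le\big(2e^{(2r+4)\tau N}M\big)^k .
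$$
By Lemma 1, the assertion holds once $N^{-1}\log2\le\tau$. ∎

**THEOREM 1.** *If (C1) and (C2) hold, then $\lambda_\alpha=\inf_\pi J^\alpha(\nu,\pi)$ is independent of $\nu$ and continuous in $\alpha$. For every $\varepsilon>0$ there is $N_1$, depending only on $\varepsilon,r,K,\eta,\varphi$, such that for all $N\ge N_1$ and $\alpha\in A$ some rule $b$ of period $N$ satisfies $J_b(\alpha)\le\lambda_\alpha+\varepsilon$.*

*Proof.* Let $V_N(\alpha)=\inf_\pi N^{-1}\log M_N^\alpha(\nu^\circ,\pi)$. This function is continuous, because (4) is uniform in $\pi$.

Given $X_0,X_1$, the law of $X_2$ dominates $\varphi(X_1)\bar\varphi\,\nu^\circ$, and the strategy used from time 2 on is $\pi^{H_2}$. By (3), $M_{N+2}^\alpha(\delta_x,\pi)\ge ae^{NV_N(\alpha)}$ for all $x$ and $\pi$. Iteration gives
$$
J^\alpha(\nu,\pi)\ge\frac{NV_N(\alpha)+\log a}{N+2}\ge V_N(\alpha)-\frac{2r+|\log a|}{N}
$$
for all $\nu$ and $\pi$.

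Conversely, apply Proposition 1 with $\beta=\alpha$, $\nu=\nu'=\nu^\circ$ and $\chi=1$ to a strategy that nearly attains $V_N(\alpha)$. For all large $N$, uniformly in $\alpha$, it gives a rule of period $N$ with $J_b(\alpha)\le V_N(\alpha)+\varepsilon/2$. By Lemma 1, this is the cost of $b$ for every initial law. Thus $V_N(\alpha)\to\inf_\pi J^\alpha(\nu,\pi)$ uniformly in $\alpha$ and $\nu$, and all the assertions follow. ∎

**Remark 2.** The lower bound in (C1) cannot be replaced in Theorem 1 by uniform ergodicity. This is shown by an example of the type introduced by Kaijser [9]. Let $X_n=(\xi_n,\xi_{n+1})$, where each new $\xi$ is an independent fair bit, and let only $\xi_n+\xi_{n+1}\bmod2$ be observed. Take $U=\{0,1\}$ and $c(X_n,v)=1_{\{v\ne\xi_n\}}$. The chain reaches its invariant law in two steps. From any fixed initial state the optimal cost is 0. From the uniform law it is at least $\gamma/2$, since reversing all the bits preserves the observations and changes $S_n$ into $\gamma n-S_n$.

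## 3. ADAPTIVE CONTROL WITH ESTIMATION

For an equivalence class $C\subset A$ define
$$
\Delta(C)=\inf_b\sup_{\alpha\in C}\big(J_b(\alpha)-\lambda_\alpha\big),\qquad\Delta=\sup_C\Delta(C),\tag{14}
$$
where the infimum is over all rules. Given $\varepsilon>0$, the adaptive procedure has four steps. The norm on $\mathbb R^l$ is the maximum norm.

1. Find rules $b_1,\dots,b_k$, nonempty compact sets $A_1,\dots,A_k$ that cover $A$, a number $\delta>0$, and a vector $\Psi=(\Psi_1,\dots,\Psi_l)$ of functions $\Psi_j(\alpha)=P_{\nu_\alpha}^{\alpha,\pi^{(j)}}(H_{n_j}\in D_j)$ of the form (6), such that
$$
\operatorname{dist}\big(\Psi(\alpha),\Psi(A_i)\big)\le2\delta\quad\Longrightarrow\quad J_{b_i}(\alpha)<\lambda_\alpha+\Delta+\varepsilon/2.\tag{15}
$$

2. Choose positive integers $m$ and $n$ with $(1-a)^{\lfloor m/2\rfloor}\le\delta/2$ and $rl/(n\delta^2)\le\varepsilon/2$.

3. For each $j=1,\dots,l$ carry out $n$ trials. A trial uses $v_*$ for $m$ steps and then runs $\pi^{(j)}$ afresh for $n_j$ steps. Let $\hat\Psi_j$ be the fraction of these trials in which the last $n_j$ pairs of observations form an element of $D_j$.

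4. At time $T=n\sum_j(m+n_j)$, let $\hat\imath$ be the least index that minimizes $\operatorname{dist}(\hat\Psi,\Psi(A_i))$. Use $b_{\hat\imath}$ from then on.

**PROPOSITION 2.** *Under (C1) and (C2), steps 1–4 can be carried out.*

*Proof.* Only step 1 needs an argument. By Lemma 1 and Theorem 1, the sets
$$O_b=\{\alpha:J_b(\alpha)<\lambda_\alpha+\Delta+\varepsilon/2\}$$
are open. By (14), the class of any given $\alpha$ lies in some $O_b$. The classes of all points in a sufficiently small closed ball about $\alpha$ lie in the same $O_b$. Otherwise, compactness of $A$ and closedness of $\sim$ would give a point outside $O_b$ that is equivalent to $\alpha$.

Select finitely many such balls $A_i$ that cover $A$, with their rules $b_i$. The compact set $\bigcup_i(A\setminus O_{b_i})\times A_i$ contains no equivalent pair. Each of its pairs is therefore separated by one of the continuous functions (6). By compactness, finitely many of these functions form a vector $\Psi$ such that $|\Psi(\alpha)-\Psi(\beta)|>2\delta$ on the whole set, for some $\delta>0$. This gives (15). ∎

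**THEOREM 2.** *Under (C1) and (C2), the strategy $\pi$ and the nonrandom time $T$ given by steps 1–4 satisfy*
$$
J_T^\alpha(\nu,\pi)\le\lambda_\alpha+\Delta+\varepsilon\quad\text{for all }\alpha\in A\text{ and all }\nu.
$$

*Proof.* By (5), the conditional probability, given the earlier trials, that a trial of type $j$ produces an element of $D_j$ is within $\delta/2$ of $\Psi_j(\alpha)$. Chebyshev's inequality for martingale differences gives
$$
P_\nu^{\alpha,\pi}\big(|\hat\Psi-\Psi(\alpha)|>\delta\big)\le l/(n\delta^2).
$$
Suppose that $|\hat\Psi-\Psi(\alpha)|\le\delta$. Since $\alpha$ belongs to some $A_i$, the choice of $\hat\imath$ gives $\operatorname{dist}(\hat\Psi,\Psi(A_{\hat\imath}))\le\delta$. So (15) applies with $i=\hat\imath$.

The index $\hat\imath$ is a function of $H_T$, and hence for every horizon $N$
$$
E_\nu^{\alpha,\pi}[e^{S_N}\mid H_T,Y_T]\le e^{rT}\sup_xM_N^\alpha(\delta_x,b_{\hat\imath}).
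$$
There are finitely many rules $b_i$, and each has cost at most $r$. By Lemma 1,
$$
J_T^\alpha(\nu,\pi)\le E_\nu^{\alpha,\pi}J_{b_{\hat\imath}}(\alpha)\le\lambda_\alpha+\Delta+\frac\varepsilon2+\frac{rl}{n\delta^2}\le\lambda_\alpha+\Delta+\varepsilon.\qquad∎
$$

## 4. ADAPTIVE CONTROL WITH AND WITHOUT OBSERVATION OF THE COST

The definition of $\Delta$ involves only periodic rules, whereas a general strategy has unbounded memory and may go on adapting after time $T$. This section shows that such strategies gain nothing.

**LEMMA 3.** *On each equivalence class $C$ there is a probability measure $\mu$ such that, for every rule $b$,*
$$\int(J_b(\alpha)-\lambda_\alpha)\,\mu(d\alpha)\ge\Delta(C).$$

*Proof.* By (7), every rational convex combination of functions $\Lambda_b$ dominates $\Lambda_{b'}$ for a suitable concatenation $b'$. Also $\Lambda_{b'}\ge J_{b'}$ by Lemma 1. So, in the space of continuous functions on $C$, the convex hull of the functions $\Lambda_b-\lambda$ is disjoint from the open convex set $\{G:\max_CG<\Delta(C)\}$.

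Separate the two sets by a nonzero continuous linear functional that is bounded above on the second set. Such a functional is positive, so after normalization it is a probability measure $\mu$, and $\int(\Lambda_b-\lambda)\,d\mu\ge\Delta(C)$ for all $b$. Apply this to the rules $(kN,b)$ and let $k\to\infty$, using Lemma 1 and bounded convergence. ∎

**THEOREM 3.** *If (C1) and (C2) hold, then for every $T$ and every strategy $\pi$,*
$$
\sup_{\alpha\in A}\big(J_T^\alpha(\nu_\alpha,\pi)-\lambda_\alpha\big)\ge\Delta.\tag{16}
$$
*Consequently, for every $\gamma>0$ and all sensors $g_1,g_2$,*
$$
\lim_{T\to\infty}\ \inf_\pi\ \sup_{\alpha,\nu}\big(J_T^\alpha(\nu,\pi)-\lambda_\alpha\big)=\Delta,\tag{17}
$$
*and (2) can be achieved for every $\varepsilon>0$ if and only if $\Delta=0$.*

*Proof.* Fix a class $C$, a point $\beta\in C$, and the measure $\mu$ of Lemma 3. The law $Q$ of $H_{T+1}$ under $P_{\nu_\alpha}^{\alpha,\pi}$ is the same for all $\alpha\in C$.

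The function $f_\alpha(y)=\int p(x,y,\alpha,v_*)\nu_\alpha(dx)$ is a positive, bounded, jointly Borel density of $\nu_\alpha$. Using one regular conditional distribution of $\mathbb P$ given $H_{T+1}$, define
$$
\nu_\alpha^h(dy)=\frac{\mathbb E[f_\alpha(X_0)L_T\,p(X_T,y,\alpha,v_T)\mid H_{T+1}=h]}{\mathbb E[f_\alpha(X_0)L_T\mid H_{T+1}=h]}\,\eta(dy),
$$
where $L_T$ is formed with the parameter $\alpha$. This is a version of the conditional law of $X_{T+1}$ given $H_{T+1}=h$, and it is jointly Borel in $(\alpha,h)$. By (C1), its density is at least $\chi(\alpha,h)\varphi$ for some $\chi(\alpha,h)>0$.

Given $H_{T+1}=h$, the process from time $T+1$ on has initial law $\nu_\alpha^h$ and is controlled by $\pi^h$. Put
$$
G_N(\alpha,h)=N^{-1}\log M_N^\alpha(\nu_\alpha^h,\pi^h)-\lambda_\alpha\in[-r,r].
$$
The pair $(H_T,Y_T)$ is a function of $H_{T+1}$. Jensen's inequality and the nonnegativity of the cost therefore give
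$$
J_T^\alpha(\nu_\alpha,\pi)-\lambda_\alpha\ge\limsup_N\int G_N(\alpha,h)\,Q(dh).\tag{18}
$$

Call $(\alpha,h)$ *matched* if, under the strategy $\pi^h$, the models $(\alpha,\nu_\alpha^h)$ and $(\beta,\nu_\beta^h)$ give the same law to $H_N$ for every $N$. The matched pairs form a Borel set, because the $\sigma$-fields involved are countably generated. For each $\alpha\in C$, equivalence and the uniqueness of conditional distributions show that $(\alpha,h)$ is matched for $Q$-a.e. $h$. By Fubini's theorem, for $Q$-a.e. $h$ it is matched for $\mu$-a.e. $\alpha$.

Fix such an $h$ and $\varepsilon>0$. For all large $N$, Proposition 1 applied to $(\beta,\nu_\beta^h,\pi^h)$ gives a single rule $b$ with
$$J_b(\alpha)-\lambda_\alpha\le G_N(\alpha,h)+\varepsilon\quad\text{for }\mu\text{-a.e. }\alpha.$$
By Lemma 3, and since $\varepsilon$ is arbitrary,
$$
\liminf_N\int G_N(\alpha,h)\,\mu(d\alpha)\ge\Delta(C).
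$$
Now (18), Fubini's theorem and two applications of Fatou's lemma give
$$
\sup_{\alpha\in C}\big(J_T^\alpha(\nu_\alpha,\pi)-\lambda_\alpha\big)\ge\limsup_N\iint G_N\,dQ\,d\mu\ge\int\Big(\liminf_N\int G_N\,d\mu\Big)dQ\ge\Delta(C).
$$
This proves (16). By Jensen's inequality, $J_T^\alpha(\nu,\pi)$ is nonincreasing in $T$. Hence (17) follows from (16) and Theorem 2. ∎

**COROLLARY 1.** *Assume (C1), (C2) and one of the following conditions:*

(i) *the cost is observed, that is, $c(x,v)=\tilde c(g_1(x),g_2(x,v),v)$ for some Borel function $\tilde c$;*

(ii) *the parameter is identifiable, that is, $\alpha\sim\beta$ implies $\alpha=\beta$.*

*Then for every $\gamma>0$ and $\varepsilon>0$ there are a nonrandom time $T$ and a strategy that satisfy (2).*

*Proof.* Under (i), $S_n$ is a function of $H_n$ for each strategy. Computing the costs from the initial laws $\nu_\alpha$ shows that every $J_b$ is constant on each equivalence class. Under (ii) this is trivially true. By Theorem 1, $\lambda=\inf_bJ_b$, so $\Delta(C)=0$ for every class $C$, and Theorem 2 applies. ∎

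With $g_1(x)=x$, case (i) and Remark 1 solve the problem of [6] without (A2)–(A4). With $g_1$ constant and $g_2=c$, case (i) covers a controller that sees only the costs it has incurred. In each case $\lambda_\alpha$ is the optimal cost of a controller that knows $\alpha$ and has the same sensors.

**Remark 3.** If neither (i) nor (ii) holds, $\Delta$ can be positive. Let $E=U=\{0,1\}$ and $A=\{1/4,3/4\}$, and let each new state equal 1 with probability $\alpha$, independently of the past. Suppose that nothing is observed and $c(x,v)=1_{\{x\ne v\}}$. Put $\Delta_0=\log\frac{1+3e^\gamma}{3+e^\gamma}$. A rule that uses $v=1$ for a fraction $t$ of the time has excess costs $t\Delta_0$ and $(1-t)\Delta_0$ for the two parameters. Hence $\Delta=\Delta_0/2>0$.
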